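# Global Optimization on the Pareto Set under Log-Sum-Exp Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing a preference function over the Pareto set of $M$ objectives is a nonconvex problem, even for strongly convex objectives and a linear preference. Chen et al. (2025) approach it by penalizing a smoothed merit function, with penalty parameter $\gamma$ and smoothing parameter $\tau$. We ask how the smoothing changes the difficulty of finding a *global* solution. For strongly convex objectives, the answer depends on the product $\kappa=\gamma\tau$. Without smoothing, the problem is NP-hard to solve to inverse-polynomial accuracy. For every fixed $\kappa>0$, an $\epsilon$-global solution can be found with $\tilde O(\epsilon^{-\lfloor\kappa_0/\kappa\rfloor/2})$ first-order queries. Here $\kappa_0$ is an explicit constant, and the bound depends on neither the dimension nor the number of objectives. For nonintegral $\kappa_0/\kappa$, this exponent cannot be improved, even for linear preferences. The main tool is an urn scheme that samples objectives one at a time and approaches any given global minimizer with inverse-polynomial probability.

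## 1 Introduction

A model shared by many tasks, languages or clients has many Pareto optimal versions, and a preference function can be used to choose among them. With objectives $F=(f_1,\dots,f_M)$ and a preference $f_0$ on $\mathbb R^q$, this gives optimization on the Pareto set,

$$\min_{x\in WP(F)}f_0(x),\tag{OPS}$$

where $WP(F)$ is the set of weakly Pareto optimal points. Gradient-based methods for (OPS) guarantee some form of stationarity [1, 2, 3].

The FOOPS method of Chen et al. [1] fixes $l\ge0$ and $\tau>0$ and defines

$$h(x,y)=\tau\ln\sum_{m=1}^Me^{(f_m(y)-f_m(x))/\tau}+\frac l2\|x-y\|^2,\qquad p(x)=\tau\ln M-\min_yh(x,y).$$

With penalty exponent $\theta=1$, it then applies gradient steps to

$$\min_x\ \varphi_\gamma(x):=f_0(x)+\gamma p(x).\tag{PP}$$

The smoothing is introduced in [1] to make $p$ differentiable. That paper characterizes global solutions of (PP), but its algorithm only seeks stationary points. This suggests a question: *does the smoothing also make global solutions easier to find, and by how much?*

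We answer it for strongly convex objectives.

First, we show that (PP) is, up to $O(1/\gamma)$, an entropy-regularized problem over scalarization weights, at temperature $\kappa=\gamma\tau$. Its Hessian has at most $\lfloor\kappa_0/\kappa\rfloor$ nonpositive eigenvalues, however large $M$ and $q$ are. For $\kappa>\kappa_0$, all stationary points of (PP) are nearly globally optimal.

Then we give a global algorithm for every $\kappa>0$, and a lower bound. When the objectives share a Hessian, the two match: the optimal exponent of $1/\epsilon$ rises by $1/2$ each time $\kappa$ falls through $\kappa_0,\ \kappa_0/2,\ \kappa_0/3,\dots$

There are three technical difficulties.

- **T1.** The curvature bound must not grow with $M$ or $q$. We bound its trace in the metric of the entropy by the variance of the task gradients and Hessians.
- **T2.** The nonconvex directions change from point to point, so there is no fixed subspace to search. We locate a global minimizer by comparing an urn process with independent sampling from that unknown minimizer.
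- **T3.** A hard instance must cancel the entropy in $\lfloor\kappa_0/\kappa\rfloor$ directions without losing any constant factor. We construct it through the convex conjugate, using a cubic of smallest possible norm and a logarithmic cutoff.

## 2 Problem setup and preliminaries

Let $\Delta^M$ be the probability simplex, $u$ its uniform point, and $\mathrm{KL}(\lambda\|\nu)=\sum_m\lambda_m\ln(\lambda_m/\nu_m)$. Norms are Euclidean or operator norms unless marked.

**Assumption 1.** The functions $f_1,\dots,f_M$ are $C^3$ and $f_0$ is $C^2$ on $\mathbb R^q$. For constants $0<\mu<L$, $\ G,\ell_0,R>0$ and $\rho,L_0,D\ge0$:

1. $\mu I\preceq\nabla^2f_m\preceq LI$, and $\nabla^2f_m$ is $\rho$-Lipschitz, for $m\in[M]$.
2. $\nabla f_0$ is $L_0$-Lipschitz, and $\|\nabla f_0\|\le\ell_0$ on $WP(F)$.
3. At each $x\in WP(F)$, the gradients $\nabla f_m(x)$, $m\in[M]$, lie in a ball of radius $G$, and their Hessians lie in a ball of radius $D$.
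4. $\mathrm{dist}(0,WP(F))\le R$.

One can always take $D=(L-\mu)/2$. Objectives that differ by linear terms have $D=0$; regression tasks with common features and different labels are an example. Define

$$L_1=L_0+\frac{\rho\ell_0}{\mu},\qquad \kappa_1=\frac{L_1G^2}{\mu^2},\qquad \kappa_0=\kappa_1+\frac{2D\ell_0G}{\mu^2}.\tag{1}$$

We assume $\kappa_0>0$. Otherwise the function $V$ below is affine.

For $\lambda\in\Delta^M$, put $f_\lambda=\sum_m\lambda_mf_m$, let $x_\lambda$ be its minimizer, and let $V(\lambda)=f_0(x_\lambda)$. By convexity, $WP(F)=\{x_\lambda:\lambda\in\Delta^M\}$, so (OPS) amounts to minimizing $V$.

**Definition 2.1.** A *query* at $x$ returns $f_m(x)$ and $\nabla f_m(x)$ for $m=0,\dots,M$. An *$\epsilon$-solution* of a minimization problem is a feasible point whose value is within $\epsilon$ of the global minimum.

Algorithms know the constants of Assumption 1. The symbol $C$ denotes a number depending only on these constants and on $l$. The symbols $c_\kappa,C_\kappa>0$ may also depend on $\kappa$. None of them depends on $M$, $q$, $\gamma$ or $\epsilon$.

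## 3 Problem reformulation

We first identify the problem that the smoothed penalty solves, and then measure how far that problem is from convex.

### 3.1 The smoothed merit function as an entropy penalty

Let $y(x)$ minimize $h(x,\cdot)$, and let $\pi(x)\in\Delta^M$ be the softmax weights $\pi_m(x)\propto e^{(f_m(y(x))-f_m(x))/\tau}$. Define

$$\mathcal G_\lambda(x)=f_\lambda(x)-\min_y\Big\{f_\lambda(y)+\frac l2\|x-y\|^2\Big\}.$$

**Proposition 3.1 (Dual form of the penalty).** *Under Assumption 1,*

$$p(x)=\min_{\lambda\in\Delta^M}\big\{\mathcal G_\lambda(x)+\tau\,\mathrm{KL}(\lambda\|u)\big\},$$

*and the minimum is attained at $\pi(x)$. Moreover,*

$$\frac{\mu^2}{2(\mu+l)}\|x-x_\lambda\|^2\le\mathcal G_\lambda(x)\le\frac L2\|x-x_\lambda\|^2.$$

The proof is in Appendix A. It follows that $p$ vanishes only at $x_u$, the minimizer of the average objective. Contrary to a remark in [1, Section 3.1], this zero set does not approach $WP(F)$ as $l,\tau\downarrow0$. Sending $\gamma\to\infty$ with $\tau$ fixed returns $x_u$ for every preference. We therefore keep the product $\kappa=\gamma\tau$ as a parameter, and consider

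$$\Phi^*_\kappa:=\min_{\lambda\in\Delta^M}\Phi_\kappa(\lambda),\qquad\Phi_\kappa(\lambda):=V(\lambda)+\kappa\,\mathrm{KL}(\lambda\|u).\tag{EP}$$

### 3.2 Relation of different formulations

**Theorem 3.2 (Relation of global solutions).** *Suppose Assumption 1 holds, $\kappa=\gamma\tau$, and $\Gamma:=\gamma\mu^2/(\mu+l)-L_0>0$. Then*

$$\Phi_\kappa^*-\ell_0^2/\Gamma\le\min\varphi_\gamma\le\Phi_\kappa^*.$$

*If $\Gamma\ge\ell_0^2/\epsilon$, the following also hold.*

1. *If $\lambda$ is an $\epsilon$-solution of (EP), then $x_\lambda$ is a $2\epsilon$-solution of (PP).*
2. *If $x$ is an $\epsilon$-solution of (PP), then $\pi(x)$ is a $2\epsilon$-solution of (EP), and $\|x-x_{\pi(x)}\|\le3\epsilon/\ell_0$.*

The proof is in Appendix A. An $\epsilon$-solution $\lambda$ of (EP) gives a Pareto optimal model with

$$f_0(x_\lambda)\le f_0(x_\nu)+\kappa\,\mathrm{KL}(\nu\|u)+\epsilon\qquad\text{for all }\nu\in\Delta^M.$$

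Its preference value thus exceeds the optimum of (OPS) by at most $\kappa\ln M+\epsilon$. It exceeds that of the model trained on any fraction $\alpha$ of the objectives by at most $\kappa\ln(1/\alpha)+\epsilon$.

To describe the curvature of $V$, define for $\nu\in\Delta^M$

$$w_\nu=-\nabla^2f_\nu(x_\nu)^{-1}\nabla f_0(x_\nu),\qquad g_m(\nu)=\nabla f_m(x_\nu),$$

$$b_m(\nu)=\nabla f_0(x_\nu)+\nabla^2f_m(x_\nu)w_\nu,\qquad s_m(\nu)=\langle w_\nu,g_m(\nu)\rangle.$$

On the tangent space $\mathcal T=\{\xi\in\mathbb R^M:\sum_m\xi_m=0\}$, consider the forms

$$Q^a_\nu(\xi)=\frac{L_1+a}{\mu^2}\Big\|\sum_m\xi_mg_m(\nu)\Big\|^2+\frac1a\Big\|\sum_m\xi_mb_m(\nu)\Big\|^2.$$

We use the two values $a_0=D\ell_0/G$ and $a_1=L_1+2a_0=\kappa_0\mu^2/G^2$. If $D=0$, all $b_m$ vanish and the last term is omitted. For $\nu>0$, write $\|\xi\|_\nu^2=\sum_m\xi_m^2/\nu_m$. This is the Hessian of $\mathrm{KL}(\cdot\|u)$ at $\nu$.

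**Lemma 3.3 (Curvature has bounded trace).** *Suppose Assumption 1 holds. For $a\in\{a_0,a_1\}$ and all $\lambda,\nu\in\Delta^M$,*

$$\big|V(\lambda)-V(\nu)-\langle s(\nu),\lambda-\nu\rangle\big|\le\tfrac12Q_\nu^a(\lambda-\nu).\tag{2}$$

*Furthermore, $Q^{a_0}_\nu(\xi)\le\kappa_0\|\xi\|_1^2$ on $\mathcal T$. For $\nu>0$, the trace of $Q_\nu^{a_0}$ on $(\mathcal T,\|\cdot\|_\nu)$ is at most $\kappa_0$.*

The proof is in Appendix B. Suppose that $\nabla^2\Phi_\kappa(\nu)$ is negative semidefinite on a $j$-dimensional subspace of $\mathcal T$. Summing over an orthonormal basis of that subspace gives $j\kappa\le\kappa_0$. Hence the entropy leaves at most $\lfloor\kappa_0/\kappa\rfloor$ nonconvex directions. When none is left, stationarity is enough.

**Theorem 3.4 (Relation of stationary and global solutions).** *Suppose Assumption 1 holds, $\kappa=\gamma\tau>\kappa_0$, and $\gamma\ge C$. If $\|\nabla\varphi_\gamma(x)\|\le\epsilon\le1$, then*

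$$\varphi_\gamma(x)-\min\varphi_\gamma\le\frac C\gamma+\frac{C(\epsilon+1/\gamma)^2}{\kappa-\kappa_0}.$$

The proof is in Appendix C. The theorem applies to the output of FOOPS, whatever its initialization.

### 3.3 Comparison with existing methods

The case $\kappa=0$ is (OPS) itself, which is hard.

**Proposition 3.5 (Hardness without smoothing).** *It is NP-hard to approximate the value of (OPS) within $M^{-4}/4$. This holds for quadratic objectives and a linear preference satisfying Assumption 1 with absolute constants.*

The proof is in Appendix C.

The classical global method on a simplex enumerates the weights with a given denominator $n$ [7, 8]. It applies here too. If $\nu$ is the empirical distribution of $n$ draws from $\lambda$, then (2), centered at $\lambda$, gives $\mathbb EV(\nu)\le V(\lambda)+\kappa_0/(2n)$. Table 1 compares the resulting cost with ours.

**Table 1.** Guarantees for optimization on the Pareto set. Logarithmic factors are omitted.

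| Method | Problem | Guarantee | Cost |
|---|---|---|---|
| PMM [2] | (OPS) | stationary | polynomial in $1/\epsilon$, uses Hessians |
| FOOPS [1] | (PP) | stationary | polynomial in $1/\epsilon$ |
| Enumeration [7, 8] | (OPS) | global | $\binom{M+n-1}{n}$ with $n=\lceil\kappa_0/(2\epsilon)\rceil$ |
| Theorem 4.2 | (EP), (PP) | global | $C_\kappa\,\epsilon^{-\lfloor\kappa_0/\kappa\rfloor/2}$ |

## 4 Algorithms and analysis

By (2), the function

$$U_\nu(\lambda)=V(\nu)+\langle s(\nu),\lambda-\nu\rangle+\tfrac12Q_\nu^{a_1}(\lambda-\nu)+\kappa\,\mathrm{KL}(\lambda\|u)$$

is a convex upper bound on $\Phi_\kappa$. Repeatedly centering it at its own minimizer would give a local method. We center it at a random sample instead.

**Algorithm 1 (Urn scheme).** Given $N$, set $\nu_0=u$. For $n=0,\dots,N$:

1. Compute the coefficients of $U_{\nu_n}$ so that the resulting model has error at most $\kappa_0/(2N)$ on $\Delta^M$.
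2. Let $\lambda_n$ minimize this model over $\Delta^M$. If $n=N$, return $\lambda_N$.
3. Draw an objective $m_{n+1}\sim\lambda_n$. Let $\nu_{n+1}$ be the empirical distribution of $m_1,\dots,m_{n+1}$.

Step 1 trains on the objectives drawn so far, and uses gradients only (Lemma B.2). Step 2 is an explicit convex program and needs no queries.

**Theorem 4.1 (Global guarantee at every temperature).** *Suppose Assumption 1 holds. Let $\kappa>0$, $\bar\kappa=7(L/\mu)^2\kappa_0$, $0<\epsilon\le\bar\kappa$ and $N=\lceil2\bar\kappa/\epsilon\rceil$. Algorithm 1 makes at most $CN\ln(2N)$ queries. For every global minimizer $\lambda^*$ of (EP),*

$$\mathbb P\Big(\Phi_\kappa(\lambda_N)-\Phi_\kappa^*+\kappa\,\mathrm{KL}(\lambda^*\|\lambda_N)\le\epsilon\Big)\ \ge\ \frac14\Big(\frac{\epsilon}{61\bar\kappa}\Big)^{2\bar\kappa/\kappa}.$$

The proof is in Appendix D.1. Independent restarts therefore solve (EP) in time polynomial in $M$, $q$ and $1/\epsilon$, for each fixed $\kappa>0$. By Proposition 3.5, this is impossible at $\kappa=0$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

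To obtain the best exponent, we run Algorithm 1 only to constant accuracy. Near its output the nonconvex directions are almost constant, so they can be searched on a grid.

**Theorem 4.2 (Upper bound).** *Suppose Assumption 1 holds. Let $\kappa>0$, $0<\epsilon<1/2$ and $d=\min\{\lfloor\kappa_0/\kappa\rfloor,M-1\}$. There is an algorithm that returns an $\epsilon$-solution of (EP) with probability at least $9/10$, using at most*

$$C_\kappa\,\epsilon^{-d/2}\ln^2(1/\epsilon)$$

*queries. If $\gamma\tau=\kappa$ and $\Gamma\ge\ell_0^2/\epsilon$, another $C\ln(2+\gamma/\epsilon)$ queries give a $3\epsilon$-solution of (PP).*

**Theorem 4.3 (Lower bound).** *Fix the constants of Assumption 1, a number $\kappa\ge0$, and an integer $d\ge1$ with $d\kappa<\kappa_1$. There is $c>0$ such that the following holds for all small $\epsilon$. Any randomized algorithm that returns an $\epsilon$-solution of (EP) with probability at least $1/2$ on every instance needs at least*

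$$c\,\epsilon^{-d/2}$$

*queries in the worst case. The same holds for (PP) when $\gamma\tau=\kappa>0$ and $\Gamma\ge\ell_0^2/\epsilon$. The hard instances have $M=q=d+1$, and their preference is linear if $L_0=0$.*

The proofs are in Appendices D.2 and E. Since $\kappa_1=\kappa_0$ when $D=0$, the two bounds meet.

**Corollary 4.4 (Optimal exponent).** *If $D=0$ and $\kappa_0/\kappa$ is not an integer, the worst-case query complexity of (EP), over all $M$ and $q$, is $\tilde\Theta\big(\epsilon^{-\lfloor\kappa_0/\kappa\rfloor/2}\big)$.*

**Discussion of the scope.** For $D>0$, we place the exponent between $(\lceil\kappa_1/\kappa\rceil-1)/2$ and $\lfloor\kappa_0/\kappa\rfloor/2$, and do not determine it in general. For $D=0$ and integral $\kappa_0/\kappa$, a gap of $1/2$ remains.

Strong convexity cannot be dropped. For $F\equiv0$, (PP) is the global minimization of an arbitrary smooth function on $\mathbb R^q$.

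The gain over searching the simplex appears when $M$ exceeds $\kappa_0/\kappa$, so it concerns problems with many objectives.

## 5 Related works

**Optimization on the Pareto set.** The problem has a long history in global optimization; see the survey [6]. In machine learning, Ye and Liu [3], Roy et al. [2] and Chen et al. [1] give gradient-based methods with stationarity guarantees. Roy et al. also study strongly convex objectives through the map $\lambda\mapsto x_\lambda$. We know of no earlier global guarantee for (PP) that is polynomial in $1/\epsilon$ uniformly in $M$ and $q$.

**Merit functions and smoothing.** The unsmoothed version of the identity in Proposition 3.1 is due to Tanabe et al. [4]. The duality between log-sum-exp and entropy is classical [5], and Adly et al. [17] apply it to Chebyshev scalarization. A scale-invariant version of the merit function of [1] is proposed in [18]. These works use smoothing to approximate a nonsmooth function.

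**Global methods with few nonconvex directions.** Vavasis [9] searches the negative eigenspace of an indefinite quadratic program on a grid and solves a convex problem in each cell. The second stage of Theorem 4.2 adapts his idea. For Ising models, Jain et al. [10] approximate the mean-field free energy, and Koehler et al. [11] sample in time exponential in the number of outlying eigenvalues. In these problems the nonconvexity comes from one known matrix. Here it varies with $\lambda$ and is seen only through queries.

**Techniques.** Approximating weights by samples is Maurey's method [12]. Algorithm 1 resembles stochastic fictitious play [13]. Its analysis borrows the logarithmic redundancy calculation of universal coding [14]. The model $U_\nu$ has the form of an exact augmented Lagrangian [15]. The counting step in Theorem 4.3 is the hidden-bump argument of Nemirovski and Yudin [16].

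## 6 Conclusions

For strongly convex objectives, the smoothed merit penalty solves an entropy-regularized problem at temperature $\gamma\tau$. The entropy biases the solution toward the average objective, and it also bounds the number of nonconvex directions. Global solutions can then be found at a polynomial cost, and we determined the optimal exponent for objectives with a common Hessian. The exact exponent for unequal Hessians, and the extension to constrained domains, remain open.

## References

[1] L. Chen, Q. Xiao, E. H. Fukuda, X. Chen, K. Yuan, T. Chen. Efficient first-order optimization on the Pareto set for multi-objective learning under preference guidance. arXiv:2504.02854, 2025.

[2] A. Roy, G. So, Y.-A. Ma. Optimization on Pareto sets: On a theory of multi-objective optimization. arXiv:2308.02145, 2023.

[3] M. Ye, Q. Liu. Pareto navigation gradient descent: a first-order algorithm for optimization in Pareto set. *UAI*, 2022.

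[4] H. Tanabe, E. H. Fukuda, N. Yamashita. New merit functions for multiobjective optimization and their properties. arXiv:2010.09333.

[5] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.

[6] Y. Yamamoto. Optimization over the efficient set: overview. *J. Global Optim.* 22, 2002.

[7] I. M. Bomze, E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Global Optim.* 24, 2002.

[8] Y. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.

[9] S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Program.* 57, 1992.

[10] V. Jain, F. Koehler, E. Mossel. The mean-field approximation: Information inequalities, algorithms, and complexity. *COLT*, 2018.

[11] F. Koehler, H. Lee, A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*, 2022.

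[12] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[13] D. Fudenberg, D. M. Kreps. Learning mixed equilibria. *Games Econom. Behav.* 5, 1993.

[14] B. S. Clarke, A. R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* 36, 1990.

[15] G. Di Pillo, L. Grippo. A new class of augmented Lagrangians in nonlinear programming. *SIAM J. Control Optim.* 17, 1979.

[16] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] S. Adly, J. J. Maulén, E. Vilches. Penalty-based smoothing and accelerated inertial dynamics for convex supremum optimization. arXiv:2601.15208, 2026.

[18] Z. Chen, F. Xing, Y. Chen, H. Liu, A. H. F. Chow, Y. Qian, Y. Zhang. SIMS: Scale-invariant merit-function-based scalarization for multi-task learning. *KDD*, 2026. arXiv:2609.12599.

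[19] T. S. Motzkin, E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.

# Appendix

**Organization of the appendix.** Appendix A relates (PP) to (EP). Appendix B proves the curvature bound and two auxiliary lemmas. Appendix C treats high and zero temperature. Appendices D and E prove the upper and lower bounds. We abbreviate $\Phi=\Phi_\kappa$ and $\Phi^*=\Phi^*_\kappa$, and use Pinsker's inequality $\mathrm{KL}(\lambda\|\nu)\ge\frac12\|\lambda-\nu\|_1^2$.

## A Proof of the relations of the formulations

*Proof of Proposition 3.1.* The Gibbs variational formula gives

$$h(x,y)-\tau\ln M=\max_{\lambda\in\Delta^M}\Big\{f_\lambda(y)-f_\lambda(x)+\frac l2\|x-y\|^2-\tau\,\mathrm{KL}(\lambda\|u)\Big\}.$$

At $y=y(x)$, the maximizer is $\pi=\pi(x)$. The optimality condition for $y(x)$ is

$$\nabla f_\pi(y(x))=l\,(x-y(x)).\tag{3}$$

The expression in braces is convex in $y$, so (3) shows that $(y(x),\pi)$ is a saddle point. Exchanging the minimum and the maximum proves the formula for $p$.

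Let $r=\|x-x_\lambda\|$. Then $\mathcal G_\lambda(x)\le f_\lambda(x)-f_\lambda(x_\lambda)\le Lr^2/2$. For the lower bound, take $y=x+t(x_\lambda-x)$ with $t\in[0,1]$. Strong convexity gives

$$f_\lambda(x)-f_\lambda(y)\ge t\big(f_\lambda(x)-f_\lambda(x_\lambda)\big)+\frac\mu2t(1-t)r^2\ge\Big(\mu t-\frac\mu2t^2\Big)r^2.$$

Subtract $lt^2r^2/2$ and choose $t=\mu/(\mu+l)$. ∎

*Proof of Theorem 3.2.* For $r=\|x-x_\lambda\|$ we have $|f_0(x)-V(\lambda)|\le\ell_0r+L_0r^2/2$. Proposition 3.1 therefore gives, for every $\lambda$,

$$\varphi_\gamma(x)\le\Phi(\lambda)+\ell_0r+\tfrac12(L_0+\gamma L)r^2.\tag{4}$$

For $\lambda=\pi(x)$ it also gives

$$\varphi_\gamma(x)\ge\Phi(\lambda)-\ell_0r+\frac\Gamma2r^2\ge\Phi(\lambda)-\frac{\ell_0^2}\Gamma+\frac\Gamma4r^2.\tag{5}$$

These imply the bounds on $\min\varphi_\gamma$ and claim 1. If $x$ is an $\epsilon$-solution, (5) yields $\Phi(\pi(x))-\Phi^*+\Gamma r^2/4\le2\epsilon$. Hence $r^2\le8\epsilon^2/\ell_0^2$, which proves claim 2. ∎

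## B Proof of the properties of the reduced preference

We use three immediate facts. First, $\|w_\nu\|\le\ell_0/\mu$. Second, $\sum_m\nu_mg_m(\nu)=\sum_m\nu_mb_m(\nu)=0$. Third, the vectors $b_m(\nu)$ lie in a ball of radius $D\ell_0/\mu=a_0G/\mu$.

For $\lambda,\nu\in\Delta^M$, put

$$r_1=\nabla f_\lambda(x_\nu)=\sum_m(\lambda_m-\nu_m)g_m(\nu),$$

$$r_2=\nabla f_0(x_\nu)+\nabla^2f_\lambda(x_\nu)w_\nu=\sum_m(\lambda_m-\nu_m)b_m(\nu).$$

### B.1 Proof of Lemma 3.3

The function $\mathcal L(x)=f_0(x)+\langle w_\nu,\nabla f_\lambda(x)\rangle$ has an $L_1$-Lipschitz gradient. It satisfies

$$\mathcal L(x_\lambda)=V(\lambda),\qquad\mathcal L(x_\nu)=V(\nu)+\langle s(\nu),\lambda-\nu\rangle,\qquad\nabla\mathcal L(x_\nu)=r_2.$$

Since $\|x_\lambda-x_\nu\|\le\|r_1\|/\mu$, the left side of (2) is at most

$$\frac{\|r_1\|\|r_2\|}\mu+\frac{L_1}{2\mu^2}\|r_1\|^2\le\frac12Q^a_\nu(\lambda-\nu).$$

Next write $Q_\nu^{a_0}(\xi)=\|\sum_m\xi_m\psi_m\|^2$, where

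$$\psi_m=\big(\sqrt{L_1+a_0}\;g_m(\nu)/\mu,\ \ b_m(\nu)/\sqrt{a_0}\big),$$

and the second component is omitted if $D=0$. These vectors lie in a ball of squared radius $(L_1+2a_0)G^2/\mu^2=\kappa_0$. Let $\bar\psi$ be its center. On $\mathcal T$, the form equals $\|\sum_m\xi_m(\psi_m-\bar\psi)\|^2$, which is at most $\kappa_0\|\xi\|_1^2$.

On $(\mathbb R^M,\|\cdot\|_\nu)$, this last form has trace $\sum_m\nu_m\|\psi_m-\bar\psi\|^2\le\kappa_0$. Restricting it to $\mathcal T$ cannot increase the trace. ∎

### B.2 Auxiliary lemmas

**Lemma B.1 (Sampling).** *We always have $Q_\nu^{a_1}(\lambda-\nu)\le9\kappa_0$. If $\nu$ is the empirical distribution of $n$ independent draws from $\lambda$, then*

$$\mathbb E\,Q_\nu^{a_1}(\lambda-\nu)\le6(L/\mu)^2\kappa_0/n.$$

*Proof.* Since $L_1\le a_1$,

$$Q_\nu^{a_1}(\lambda-\nu)\le\frac{2a_1}{\mu^2}\|r_1\|^2+\frac1{a_1}\|r_2\|^2.\tag{6}$$

The bounds $\|r_1\|\le2G$ and $\|r_2\|\le2a_0G/\mu\le a_1G/\mu$ give the first claim.

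For the second claim, the form itself depends on the sample, so we exchange the roles of $\lambda$ and $\nu$. Let $k=L/\mu$ and

$$r_1'=\sum_m\nu_mg_m(\lambda),\qquad r_2'=\sum_m\nu_mb_m(\lambda).$$

Strong convexity of $f_\nu$, and the identity $\nabla^2f_\nu(x_\nu)(w_\lambda-w_\nu)=\nabla f_0(x_\nu)+\nabla^2f_\nu(x_\nu)w_\lambda$, give

$$\|x_\lambda-x_\nu\|\le\frac{\|r_1'\|}\mu,\qquad\|w_\lambda-w_\nu\|\le\frac{\|r_2'\|+L_1\|x_\lambda-x_\nu\|}\mu.\tag{7}$$

Both $r_1$ and $r_2$ vanish when $(x_\nu,w_\nu)$ is replaced by $(x_\lambda,w_\lambda)$. Therefore

$$\|r_1\|\le k\|r_1'\|,\qquad\|r_2\|\le L_1\|x_\lambda-x_\nu\|+L\|w_\lambda-w_\nu\|\le k\|r_2'\|+\frac{2kL_1}\mu\|r_1'\|.$$

Now $r_1'$ and $r_2'$ are averages of independent centered vectors. Their second moments are at most $G^2/n$ and $a_0^2G^2/(\mu^2n)$. By Minkowski's inequality,

$$\mathbb E\|r_2\|^2\le\frac{k^2(a_0+2L_1)^2G^2}{\mu^2n}\le\frac{4k^2a_1^2G^2}{\mu^2n}.$$

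Substituting in (6) gives $(2+4)k^2\kappa_0/n$. ∎

**Lemma B.2 (Continuity and computation).** *For each $m$, the maps $g_m,b_m,s_m$ are bounded by $C$ and are $C$-Lipschitz for $\|\cdot\|_1$. Given $\nu$ and $\delta\in(0,1/2)$, a deterministic method using $C\ln(1/\delta)$ queries computes $x_\nu$, $V(\nu)$ and every $g_m(\nu),b_m(\nu),s_m(\nu)$ to within $\delta$.*

*Proof.* We have $\|g_m\|\le2G$ and $\|b_m\|\le2a_0G/\mu$. The inequalities (7) hold for all $\lambda,\nu$, and $\|r_1'\|,\|r_2'\|\le C\|\lambda-\nu\|_1$. Together with Assumption 1, this gives the Lipschitz bounds. It also gives $\|x_\nu\|\le R+2G/\mu$.

Gradient descent on $f_\nu$, started at the origin, converges linearly to $x_\nu$. At the resulting point $x$, run

$$w\leftarrow w-\big(\nabla f_0(x)+\nabla^2f_\nu(x)w\big)/L$$

from $w=0$. This iteration contracts by the factor $1-\mu/L$. Its limit is within $C\|x-x_\nu\|$ of $w_\nu$.

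One query at $x+tw$ gives all the difference quotients $(\nabla f_m(x+tw)-\nabla f_m(x))/t$. They approximate $\nabla^2f_m(x)w$ within $\rho t\|w\|^2/2$. Taking $t$ small and running both iterations for $C\ln(1/\delta)$ steps proves the claim. ∎

## C Proof of the results at high and zero temperature

*Proof of Theorem 3.4.* Write $y=y(x)$, $\pi=\pi(x)$ and $z=x-y$. Danskin's theorem and (3) give

$$\nabla\varphi_\gamma(x)=\nabla f_0(x)+\gamma\big(\nabla f_\pi(x)-\nabla f_\pi(y)\big).\tag{8}$$

By (3), both $x$ and $y$ are within $(1+l/\mu)\|z\|$ of $x_\pi$. Thus (8) implies

$$\gamma\mu\|z\|\le\epsilon+\ell_0+L_0(1+l/\mu)\|z\|.$$

For $\gamma\ge C$, it follows that $\|z\|$, $\|x-x_\pi\|$ and $\|y-x_\pi\|$ are at most $C/\gamma$.

Put $\epsilon'=\epsilon+1/\gamma$. Expanding (8) at $x_\pi$ gives $\|\nabla f_0(x_\pi)+\nabla^2f_\pi(x_\pi)\gamma z\|\le C\epsilon'$, so $\|\gamma z-w_\pi\|\le C\epsilon'$. Consequently,

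$$\big|\gamma(f_m(x)-f_m(y))-s_m(\pi)\big|\le C\epsilon'\qquad\text{for all }m.$$

By the definition of $\pi$, the numbers $s_m(\pi)+\kappa\ln\pi_m$ are all within $C\epsilon'$ of one constant. For any $\lambda$, Lemma 3.3 and Pinsker's inequality give

$$\begin{aligned}\Phi(\lambda)-\Phi(\pi)&\ge\langle s(\pi)+\kappa\ln\pi,\lambda-\pi\rangle+\kappa\,\mathrm{KL}(\lambda\|\pi)-\frac{\kappa_0}2\|\lambda-\pi\|_1^2\\&\ge-C\epsilon'\|\lambda-\pi\|_1+\frac{\kappa-\kappa_0}2\|\lambda-\pi\|_1^2\ \ge\ -\frac{C\epsilon'^2}{\kappa-\kappa_0}.\end{aligned}$$

Finally, $\varphi_\gamma(x)\le\Phi(\pi)+C/\gamma$ by (4), and $\Phi^*\le\min\varphi_\gamma+C/\gamma$ by Theorem 3.2. ∎

*Proof of Proposition 3.5.* Let $A$ be the adjacency matrix of a graph with $M\ge4$ vertices and clique number $\omega$. The Motzkin–Straus theorem [19] states that $\max_{\lambda\in\Delta^M}\lambda^\top A\lambda=1-1/\omega$.

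Put $\delta=M^{-2}$. For $(z,t)\in\mathbb R^M\times\mathbb R$, define

$$f_m(z,t)=\tfrac12\|z-\mathbf e_m\|^2+\tfrac12t^2-\delta t(Az)_m,\qquad f_0(z,t)=-t.$$

Each $\nabla^2f_m$ is within $M^{-3/2}\le1/8$ of the identity. The minimizer of $f_\lambda$ satisfies $z=\lambda+\delta tA\lambda$ and $t=\delta\lambda^\top Az$. Hence

$$-V(\lambda)=\frac{\delta\,\lambda^\top A\lambda}{1-\delta^2\|A\lambda\|^2},\qquad\delta^2\|A\lambda\|^2\le M^{-3}.$$

Assumption 1 holds with $\mu=1/2$, $L=G=R=2$, $D=\ell_0=1$ and $\rho=L_0=0$. Moreover,

$$-\delta^{-1}\min V\in\big[1-1/\omega,\ 1-1/\omega+2M^{-3}\big].$$

Distinct values of $1-1/\omega$ differ by more than $M^{-2}$, and $2M^{-3}\le M^{-2}/2$. An estimate of $\min V$ within $M^{-4}/4$ therefore determines $\omega$. ∎

## D Proof of the guarantees of the algorithms

### D.1 Proof of Theorem 4.1

The query bound follows from Lemma B.2 with $\delta$ of order $1/N$.

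Let $\tilde U_n$ be the computed model at step $n$. It is a convex quadratic plus $\kappa\,\mathrm{KL}(\cdot\|u)$. Its minimizer $\lambda_n$ has positive entries, because the entropy has infinite slope at the boundary. The first-order condition then gives

$$\tilde U_n(\lambda^*)\ge\tilde U_n(\lambda_n)+\kappa\,\mathrm{KL}(\lambda^*\|\lambda_n).$$

By (2), $\Phi(\lambda)\le U_\nu(\lambda)\le\Phi(\lambda)+Q^{a_1}_\nu(\lambda-\nu)$. Allowing for the model error twice, we obtain

$$Z_n:=\Phi(\lambda_n)-\Phi^*+\kappa\,\mathrm{KL}(\lambda^*\|\lambda_n)\le Q_{\nu_n}^{a_1}(\lambda^*-\nu_n)+\frac{\kappa_0}N.\tag{9}$$

This holds for every sequence $(m_1,\dots,m_N)$, since $\lambda_n$ is a deterministic function of its first $n$ entries.

Let $\mathbb P$ be the law of this sequence under the algorithm. Let $\mathbb P^*$ be the law of $N$ independent draws from $\lambda^*$, with expectation $\mathbb E^*$. Lemma B.1 and (9) give

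$$Z_0\le10\kappa_0\le2\bar\kappa,\qquad\mathbb E^*Z_n\le\bar\kappa/n\quad(1\le n\le N).$$

Global optimality of $\lambda^*$ implies $\kappa\,\mathrm{KL}(\lambda^*\|\lambda_n)\le Z_n$. The chain rule for relative entropy now yields

$$\mathrm{KL}(\mathbb P^*\|\mathbb P)=\sum_{n=0}^{N-1}\mathbb E^*\,\mathrm{KL}(\lambda^*\|\lambda_n)\le\frac{\bar\kappa}\kappa(3+\ln N).$$

Let $E=\{Z_N\le\epsilon\}$. Markov's inequality gives $\mathbb P^*(E)\ge1/2$. Applying the data-processing inequality to the indicator of $E$, we get

$$\mathrm{KL}(\mathbb P^*\|\mathbb P)\ge\mathbb P^*(E)\ln\frac1{\mathbb P(E)}-\ln2.$$

Therefore $\mathbb P(E)\ge\frac14(e^3N)^{-2\bar\kappa/\kappa}$. Since $N\le3\bar\kappa/\epsilon$ and $3e^3<61$, the theorem follows. ∎

*Remark.* The convex programs need not be solved exactly. If $\tilde\lambda\in\Delta^M$ is within $\delta$ of $\lambda_n$ in each coordinate, draw from $(\tilde\lambda+\delta\mathbf 1)/(1+M\delta)$. Every sequence then retains at least the fraction $(1+M\delta)^{-N}$ of its probability. Inverse-polynomial accuracy is thus enough, and each run takes polynomial time.

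### D.2 Proof of Theorem 4.2

Let $d_0=\lfloor\kappa_0/\kappa\rfloor$ and $\sigma=\kappa-\kappa_0/(d_0+1)>0$. We fix a small $\eta\in(0,1/2)$ in Step 2. It depends only on $\kappa$ and the constants of Assumption 1.

*Step 1: localization.* A global minimizer has positive entries, and its first-order condition is $\lambda_m^*\propto\exp(-s_m(\lambda^*)/\kappa)$.

Run Algorithm 1 with a constant accuracy $\epsilon_0$. With probability at least $c_\kappa$, Theorem 4.1 and Pinsker's inequality give $\|\lambda_N-\lambda^*\|_1\le\sqrt{2\epsilon_0/\kappa}$. Compute an approximation $\tilde s$ of $s(\lambda_N)$. By Lemma B.2, we can choose $\epsilon_0$ and the numerical accuracy so that $\|\tilde s-s(\lambda^*)\|_\infty\le\kappa\eta/4$ on this event. Set

$$\nu_m\propto e^{-\tilde s_m/\kappa},\qquad K=\{\lambda\in\Delta^M:|\lambda_m/\nu_m-1|\le\eta\text{ for all }m\}.$$

On the same event, $\lambda^*\in K$. Steps 2 and 3 can be carried out whether or not the event occurs.

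*Step 2: convexification.* For $\lambda\in K$, we have $\|\lambda-\nu\|_1\le\|\lambda-\nu\|_\nu\le\eta$. Let $\tilde Q$ be the form $Q^{a_0}_\nu$ computed from data of accuracy $\eta$. The function $V$ is $C^2$ by the implicit function theorem. Lemmas 3.3 and B.2 give

$$|\nabla^2V(\lambda)[\xi,\xi]|\le Q_\lambda^{a_0}(\xi)\le\tilde Q(\xi)+C\eta\|\xi\|_\nu^2\qquad(\lambda\in K,\ \xi\in\mathcal T).$$

The computed vectors $\psi_m$ lie in a ball of squared radius $\kappa_0+C\eta$. As in Appendix B.1, this bounds the trace of $\tilde Q$ on $(\mathcal T,\|\cdot\|_\nu)$.

Let $P$ be the orthogonal projection, in this norm, onto the $d$ leading eigenvectors of $\tilde Q$. Any remaining eigenvalue is at most $(\kappa_0+C\eta)/(d_0+1)$. Hence

$$\tilde Q(\xi)\le\kappa_0\|P\xi\|_\nu^2+\Big(\frac{\kappa_0}{d_0+1}+C\eta\Big)\|\xi\|_\nu^2.$$

For $z$ in the range of $P$, define

$$\Phi^z(\lambda)=\Phi(\lambda)+\frac{\kappa_0}2\|P(\lambda-\nu)-z\|_\nu^2.$$

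On $K$, the Hessian of the entropy lies between $\|\cdot\|_\nu^2/(1+\eta)$ and $\|\cdot\|_\nu^2/(1-\eta)$. The eigenvalues of $\nabla^2\Phi^z$ therefore lie between

$$\frac\kappa{1+\eta}-\frac{\kappa_0}{d_0+1}-C\eta\qquad\text{and}\qquad C_\kappa.$$

Choose $\eta$ so that the first number is at least $\sigma/2$.

*Step 3: search.* Cover the ball of radius $\eta$ in the range of $P$ by a net of mesh $\sqrt{\epsilon/\kappa_0}$. At most $(1+2\eta\sqrt{\kappa_0/\epsilon})^d$ points are needed. If $\lambda^*\in K$, some net point $z$ satisfies

$$\min_K\Phi^z\le\Phi^z(\lambda^*)\le\Phi^*+\epsilon/2.$$

For each net point, minimize $\Phi^z$ on $K$ by projected gradient descent in the norm $\|\cdot\|_\nu$. By Step 2, each step contracts by a factor $1-c_\kappa$. An error of $\delta$ in each $s_m$ has dual norm at most $\delta$, so the accumulated error is at most $C_\kappa\delta$. Also $|\ln(M\lambda_m)|\le C_\kappa$ on $K$, so $\Phi^z$ is $C_\kappa$-Lipschitz there.

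Thus $C_\kappa\ln(1/\epsilon)$ steps reach value accuracy $\epsilon/4$, and each step costs $C_\kappa\ln(1/\epsilon)$ queries. Since $\Phi\le\Phi^z$, one candidate has value at most $\Phi^*+3\epsilon/4$ whenever $\lambda^*\in K$.

Repeat Steps 1–3 independently $C_\kappa$ times. Evaluate every candidate within $\epsilon/8$ and return the best. This proves the claim for (EP). For (PP), compute $x_\lambda$ accurately enough that the last two terms of (4) total at most $\epsilon$, and apply Theorem 3.2. ∎

## E Proof of the lower bound

In this section, the constants in $O(\cdot)$ may depend on $d$ and $\kappa$. Write $x=(z,t)\in\mathbb R^d\times\mathbb R$.

### E.1 Cancelling the entropy

Let $M=d+1$, and let $c_1,\dots,c_M\in\mathbb R^d$ be the vertices of a regular simplex centered at $0$, with $\|c_m\|=G$. Put $c_\lambda=\sum_m\lambda_mc_m$, and define $S(c_\lambda)=\mathrm{KL}(\lambda\|u)$ on this simplex. The function $S$ is smooth near $0$. The vertices have covariance $(G^2/d)I$ under $u$, so

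$$\kappa S(z)=\frac A2\|z\|^2+O(\|z\|^3),\qquad A:=\frac{\kappa d}{G^2}<\frac{L_1}{\mu^2}.$$

Fix $A'\in(A,L_1/\mu^2)$. Choose $\mu<\mu'<\mu''\le L$ and $0<\ell'<\ell_0$ such that

$$A'\,\frac{\mu''^3\ell_0}{\mu\,\ell'}\le L_1.\tag{10}$$

The cubic $(t^3-3t\|z\|^2)/6$ has Hessian

$$\begin{pmatrix}-tI&-z\\-z^\top&t\end{pmatrix},$$

whose eigenvalues belong to $\{\pm\|x\|,-t\}$. Its third derivative therefore has norm exactly $1$. Consequently, the function $W(x)=At^3/6-\kappa tS(z)$ satisfies, near $0$,

$$\|\nabla^3W\|\le A+O(\|x\|),\qquad\|\nabla^iW\|=O(\|x\|^{3-i})\quad(i=0,1,2).$$

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $r>0$, put $\chi(x)=\chi_0(r\ln(\|x\|/r))$. This cutoff equals $1$ for $\|x\|\le r_*:=re^{-1/r}$ and vanishes for $\|x\|\ge r$. Its derivatives satisfy $\|\nabla^i\chi\|=O(r\|x\|^{-i})$ for $i=1,2,3$. By the product rule, $J_0=\chi W$ is smooth on $\mathbb R^{d+1}$, with

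$$\|\nabla^3J_0\|\le A+O(r),\qquad\|\nabla^2J_0\|=O(r).$$

Next let $\beta:\mathbb R^{d+1}\to[0,1]$ be smooth, supported in the open unit ball, with $\beta(0)=1$. For small $\delta$, choose $4\delta$-separated points $z_1,\dots,z_n$ in the ball of radius $r_*$ in $\mathbb R^d$, with $n\ge(r_*/(4\delta))^d$. Define

$$J_j(x)=J_0(x)-\alpha\,\delta^2\,t\,\beta\Big(\frac{x-(z_j,0)}\delta\Big),\qquad j=1,\dots,n.$$

The added term has third derivative $O(\alpha)$ and second derivative $O(\alpha\delta)$. Fix $r$ and $\alpha>0$ small enough that, for all small $\delta$ and all $j\ge0$,

$$\|\nabla^3J_j\|\le A',\qquad\|\nabla^2J_j\|\le\min\Big\{\frac{\ell'}\mu-\frac{\ell'}{\mu'},\ \frac{\ell'}{\mu'}-\frac{\ell'}{\mu''},\ \frac{\ell_0-\ell'}{\mu'}\Big\}.\tag{11}$$

Each $J_j$ vanishes on $\{t=0\}$. Put $\zeta_j(z)=\partial_tJ_j(z,0)$. For $j\ge1$ and $z$ in the simplex,

$$\zeta_j(z)+\kappa S(z)=\big(1-\chi(z,0)\big)\kappa S(z)-\alpha\delta^2\beta\Big(\frac{z-z_j}\delta,0\Big).\tag{12}$$

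This function has minimum $-\alpha\delta^2$, and it is nonnegative when $\|z-z_j\|\ge\delta$.

### E.2 The hard instances

Let $\vartheta=\rho\ell_0/(\mu L_1)$, so that $1-\vartheta=L_0/L_1$. Instance $j$, for $j=0,\dots,n$, is defined as follows. Let $f$ be the convex conjugate of

$$f^*(x)=\frac{\|x\|^2}{2\mu'}+\frac\vartheta{\ell'}J_j(x),$$

and set

$$f_m(z,t)=f(z,t)-\langle c_m,z\rangle,\qquad f_0(z,t)=\ell't+(1-\vartheta)\zeta_j(\mu'z).$$

We check Assumption 1.

- By (11), $I/\mu''\preceq\nabla^2f^*\preceq I/\mu$. Hence $f$ is smooth and $\mu I\preceq\nabla^2f\preceq\mu''I$.
- Differentiating $\nabla^2f=(\nabla^2f^*\circ\nabla f)^{-1}$ gives $\|\nabla^3f\|\le\mu''^3\vartheta A'/\ell'$. This is at most $\rho$ by (10).
- By (10) and (11), $\|\nabla^2f_0\|\le(1-\vartheta)\mu'^2A'\le L_0$ and $\|\nabla f_0\|\le\ell_0$.
- The objectives share a Hessian, and their gradients are at distance $G$ from $\nabla f$.

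Since $J_j$ vanishes on $\{t=0\}$, the minimizer of $f_\lambda$ is

$$x_\lambda=\nabla f^*(c_\lambda,0)=\Big(\frac{c_\lambda}{\mu'},\ \frac\vartheta{\ell'}\zeta_j(c_\lambda)\Big).$$

In particular $\|x_u\|=O(\delta^2)\le R$ for small $\delta$, which completes the check. The formula also gives $V(\lambda)=\zeta_j(c_\lambda)$. So for $j\ge1$, $\Phi(\lambda)$ is the function (12) evaluated at $c_\lambda$. If $L_0=0$, then $\vartheta=1$ and $f_0$ is linear.

### E.3 Proof of Theorem 4.3

Choose $\delta$ so that $\alpha\delta^2=3\epsilon$. Every $2\epsilon$-solution $\lambda$ of (EP) on instance $j\ge1$ has $\Phi(\lambda)<0$, and hence $\|c_\lambda-z_j\|<\delta$. By Theorem 3.2, every $\epsilon$-solution $(z,t)$ of (PP) on that instance satisfies

$$\|\mu'z-z_j\|<\delta+3\mu'\epsilon/\ell_0\le2\delta$$

for small $\epsilon$. In either problem, a given output is thus correct on at most one instance $j\ge1$.

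Now consider a query $x=(z,t)$, and let $v=\nabla f(x)$ in instance $0$. If $\|v-(z_j,0)\|\ge\delta$, the conjugates $f^*$ of instances $0$ and $j$ have the same value and gradient at $v$. The two instances then have the same $f(x)$ and $\nabla f(x)$. If also $\|\mu'z-z_j\|\ge\delta$, they have the same $f_0(x)$ and $\nabla f_0(x)$. Each query therefore distinguishes at most two instances from instance $0$.

Fix the random choices of an algorithm that makes at most $T$ queries, and run it on instance $0$. Its run is identical on all but at most $2T$ of the other instances. It therefore succeeds on at most $2T+1$ of them. Averaging over the random choices gives $2T+1\ge n/2$. Since $n\ge(r_*/(4\delta))^d$ and $\delta=\sqrt{3\epsilon/\alpha}$, we conclude that $T\ge c\,\epsilon^{-d/2}$. ∎
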